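# Probabilistic Robustness vs. Learnability: A Sharp Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PAC learning when a prediction must survive all but a $\rho$ fraction of the random perturbations of its input. Improper learners can learn every VC class against worst-case perturbations. For random perturbations, only proper learners were known to fail. We show that *every* learner can fail, already at VC dimension one and for uniform noise in Euclidean balls. We then determine the cost of restoring learnability. If $\rho<1/2$ and the benchmark is held to the stricter level $(1-\tau)\rho$, the optimal agnostic sample complexity is $\Theta\big((d\log(2/\tau)+\log(1/\delta))/\alpha^2\big)$ for VC dimension $d$, accuracy $\alpha$ and confidence $1-\delta$. The best earlier bound was polynomial in $1/(\tau\rho)$. The loss is closely related to the counterfactual probability of Veglianti et al., whose spherical-cap geometry appears in our lower bounds for Euclidean balls. Sampling counterfactuals gives the optimal learner.

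## 1 Introduction

A reliable classifier should keep its prediction when the input is slightly perturbed. Requiring this for every perturbation is often too conservative. Robey et al. (2022) therefore proposed *probabilistic robustness*, which counts an example as correct when at most a $\rho$ fraction of its perturbations are misclassified.

The basic statistical question for this loss is whether finite VC dimension implies learnability. For worst-case robustness it does, provided the learner is *improper*, that is, may output a classifier outside the class (Montasser et al., 2019). For probabilistic robustness, Raman et al. (2023) proved that proper learners can fail, which leaves open whether improper ones succeed. They also showed that learning is possible against a benchmark held to a stricter level $\rho_0<\rho$. Their sample bound grows quadratically in $1/(\rho-\rho_0)$ and has no matching lower bound.

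We settle both problems. The loss has a close relative in the study of explanations. Veglianti et al. (2025) consider the probability that a random perturbation of a point is a *counterfactual*, meaning that it changes the prediction. They compute this probability from the margin through a spherical cap, estimate it by sampling, and read a large value as a sign of overfitting. We use the cap to build pairs of examples that no classifier can handle together. We use sampled counterfactuals to repair a classifier that has too many of them.

Let $\tau=1-\rho_0/\rho$ be the relative tolerance. Our contributions are the following, with $\rho<1/2$ in (ii)–(iv).

- *(i)* For every $\rho\in(0,1)$, some class of VC dimension one cannot be learned at $\tau=0$ by any learner.
- *(ii)* For $\tau>0$, the optimal agnostic sample complexity is $\Theta\big((d\log(2/\tau)+\log(1/\delta))/\alpha^2\big)$. It is logarithmic in the tolerance and does not otherwise depend on $\rho$.
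- *(iii)* The optimal realizable rate changes at $\rho=2\rho_0$. Below this value, even improper learners must pay a factor $\log(1/\alpha)$. Above it, they need not.
- *(iv)* For proper learners, the optimal agnostic rate has $\log(2/(\tau\rho))$ in place of $\log(2/\tau)$. Improperness is therefore necessary for (ii).

Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 contains the results, which Section 5 compares with the known bounds. Sections 6 and 7 give limitations and conclusions. Three proofs are deferred to Appendix A.

## 2 Related Work

***Robust PAC Learning.*** Montasser et al. (2019) proved that VC classes are learnable under worst-case perturbations, though not always properly. Montasser (2026) and Hanneke and Shaeiri (2026) reduced the realizable sample complexity to the classical rate by bagging. The latter also obtained the classical agnostic rate. Our Lemma 4.5 adapts their binomial-bagging argument. In our setting that argument loses a factor of two in the level, and our main task is to remove this loss.

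The closest work is Raman et al. (2023), whose model we use. We borrow their device, which goes back to Montasser et al. (2019), of keeping the VC dimension small by giving each hypothesis a private region. An improper learner handles their hard instances easily, since all labels are positive.

***Counterfactuals and Sampled Perturbations.*** Veglianti et al. (2025) introduced the $\varepsilon$-valid counterfactual probability ($\varepsilon$-VCP) as a proxy for overfitting. They do not consider PAC learnability. That $k$ points per example cost only a factor $\log k$ is known from multi-instance learning (Sabato and Tishby, 2012) and from finite perturbation sets (Attias et al., 2022). Ahmadi et al. (2024) sample perturbations to learn under a different, unthresholded loss.

***Aggregation.*** We use majorities of three in the manner of Schapire (1990) and Simon (2015). Enumerating candidates and then validating them follows Hopkins et al. (2022). Our last selection step adapts chaining (Dudley, 1967) to covers that approximate the target from one side only.

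We know of no earlier impossibility result for improper learners of VC classes under this loss, and of no optimal bound in terms of the tolerance.

## 3 Background and Preliminaries

Let $\mathcal X$ be an input space, and let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d$, where $d\ge1$. Examples $u=(x,y)$ are drawn independently from an unknown distribution $\mathcal D$. Each $x$ has a known perturbation distribution $\varphi_x$ on $\mathcal X$. In the *ball model*, $\mathcal X=\mathbb R^n$ and $\varphi_x$ is uniform on the Euclidean ball $\mathcal B(x,\varepsilon)$.

The letters $C,c$ denote positive universal constants. We make the usual measurability assumptions. All classes in our lower bounds are countable.

**Definition 3.1 (Counterfactual Probability).** For a classifier $f$ and an example $u=(x,y)$, let
$$E_f(u)=\{z:f(z)\ne y\},\qquad p_f(u)=\varphi_x(E_f(u)).$$

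In the ball model with $f(x)=y$, this is the $\varepsilon$-VCP, normalized by the whole ball as in the Monte Carlo estimate of Veglianti et al. (2025).

**Definition 3.2 (Probabilistically Robust Risk).** The risk of $f$ at level $\rho$ is $R_\rho(f)=\mathcal D\{u:p_f(u)>\rho\}$.

**Definition 3.3 (Sample Complexity).** Let $0\le\rho_0\le\rho<1$ with $\rho>0$, and put $\tau=1-\rho_0/\rho$. Let $m_{\rm ag}$ be the least $m$ such that, for every $(\mathcal X,\mathcal H,\varphi)$ as above, some learner with $m$ examples achieves
$$R_\rho(\hat f)\le\inf_{h\in\mathcal H}R_{\rho_0}(h)+\alpha$$
with probability at least $1-\delta$ under every $\mathcal D$. The learner may be randomized and may output any $\hat f:\mathcal X\to\{0,1\}$.

Define $m_{\rm prop}$ in the same way with the requirement $\hat f\in\mathcal H$. Define $m_{\rm re}$ by restricting $\mathcal D$ to *realizable* distributions, for which some $h\in\mathcal H$ has $R_{\rho_0}(h)=0$.

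All theorems assume $\alpha,\delta\in(0,1/100)$. We use five standard facts.

- **(F1)** $\mathcal H$ induces at most $(eN/d)^d$ labelings of $N\ge d$ points (Sauer's lemma).
- **(F2)** For every probability measure $\nu$ and $\eta\in(0,1]$, $\mathcal H$ has an $\eta$-cover in $L^1(\nu)$ of size at most $(C/\eta)^d$ (Haussler, 1995). By Dudley's bound, $\mathbb E\sup_h\sum_{i\le N}\sigma_ih(z_i)\le C\sqrt{dN}$ for independent uniform signs $\sigma_i$.
- **(F3)** Suppose a family of sets has at most $\Pi$ traces on any $2s$ points, and $s\ge8/\eta$. The probability that $s$ i.i.d. points miss some member of measure at least $\eta$ is at most $2\Pi\,2^{-\eta s/2}$ (Blumer et al., 1989).
- **(F4)** Suppose a fixed finite list $L$ has a member with $R_r\le\alpha$. On $C\log(|L|/\delta)/\alpha$ fresh examples, the empirical minimizer has $R_r\le4\alpha$ with probability at least $1-\delta$ (Chernoff's bound).
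- **(F5)** Ordinary agnostic learning of a class of VC dimension $K\ge1$ needs $c(K+\log(1/\delta))/\alpha^2$ examples. If the class has at least three members, realizable learning needs $c(K+\log(1/\delta))/\alpha$ (Anthony and Bartlett, 1999, Chapter 5).

The next lemma applies the cap computation on both sides of one boundary.

**Lemma 3.1 (Opposing Caps).** *In the ball model, fix $o\in\mathbb R^n$ and $\theta\in(0,1/2)$, and let $h^\circ(z)=\mathbb 1\{\langle z-o,e_1\rangle\ge0\}$. There are examples $u^y=(x^y,y)$, $y\in\{0,1\}$, with $\mathcal B(x^y,\varepsilon)\subseteq\mathcal B(o,2\varepsilon)$ and $p_{h^\circ}(u^y)=\theta$, such that every classifier $f$ satisfies*
$$p_f(u^0)+p_f(u^1)\ge2\theta.$$

*Proof.* Put $x^1=o+\gamma e_1$ and $x^0=o-\gamma e_1$, with margin $\gamma\in(0,\varepsilon)$. The counterfactuals of $h^\circ$ in $\mathcal B(x^y,\varepsilon)$ form a spherical cap $\mathcal C^y$ of relative volume
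$$\tfrac12\,I\Big(1-(\gamma/\varepsilon)^2;\tfrac{n+1}2,\tfrac12\Big),$$
where $I$ is the regularized incomplete Beta function (Li, 2011; Veglianti et al., 2025). This volume decreases continuously from $1/2$ to $0$, so we can choose $\gamma$ to make it $\theta$.

A point of $\mathcal C^y$ is at least as close to $x^{1-y}$ as to $x^y$. Hence the two disjoint caps lie in both balls. Whatever label $f$ gives such a point, that label is wrong for one of the two examples. ∎

## 4 The Impact of Counterfactual Probability on Learnability

### 4.1 Intuition

Take $\theta$ slightly above $\rho$ in Lemma 3.1. No classifier is then robust on both examples, but relabeling a small patch makes $h^\circ$ robust on either one. A cap holds about $1/\tau$ disjoint patches. A class of VC dimension one can therefore hide about $\log_2(1/\tau)$ independent choices, each of which the learner must discover.

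For the converse, suppose that $p_f(u)>\rho$ while the benchmark $h^*$ has $p_{h^*}(u)\le\rho_0$. A random counterfactual of $f$ is then a point of disagreement with $h^*$ with probability greater than $\tau$. So $O(1/\tau)$ counterfactuals per example expose the defect, however small $\rho$ is. We do not know how $h^*$ labels them, but by (F1) the cost of guessing is logarithmic in their number.

### 4.2 Linking Opposing Caps to Sample Complexity

**Lemma 4.1 (Block).** *Consider the ball model with $\rho<1/2$, and let $k\ge1$ satisfy $2^{k-1}\tau<1$. On any $k$ disjoint balls of radius $2\varepsilon$, there are examples $u_j^y$ for $j\in[k]$ and $y\in\{0,1\}$, a classifier $h^\circ$, and classifiers $h_b$ for $b\in\{0,1\}^k$, such that:*

- *(a) the sets $\{h_b\ne h^\circ\}$ are pairwise disjoint;*
- *(b) $p_{h_b}(u_j^{b_j})\le\rho_0$ for all $b$ and $j$;*
- *(c) for every classifier $f$ and every $j$, at most one $y$ has $p_f(u_j^y)\le\rho$.*

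*Proof.* Since $2^{k-1}(\rho-\rho_0)<\rho$, some $\theta\in(\rho,1/2)$ satisfies $2^{k-1}(\theta-\rho_0)\le\theta$. Apply Lemma 3.1 in each ball. This defines $h^\circ$, the examples and the caps $\mathcal C_j^y$, and it gives (c).

Exactly $2^{k-1}$ strings $b$ have $b_j=y$. Assign them disjoint patches $P_{j,b}\subseteq\mathcal C_j^y$, each of relative volume $\theta-\rho_0$. These fit by the choice of $\theta$. Let $h_b$ be $h^\circ$ with its labels flipped on $\bigcup_jP_{j,b}$. Then (a) holds, and $p_{h_b}(u_j^{b_j})=\theta-(\theta-\rho_0)=\rho_0$. ∎

A class with property (a) has VC dimension at most one. Indeed, shattering $\{z,z'\}$ would require two different hypotheses that both differ from $h^\circ$ at $z$.

#### 4.2.1 Case 1: No Tolerance

**Theorem 4.2 (VC Classes Need Not Be Learnable).** *Let $\rho_0=\rho\in(0,1/2)$. In the ball model, for every $n\ge1$ and $\varepsilon>0$, there is a class of VC dimension one such that every learner, at every sample size, satisfies*
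$$\sup_{\mathcal D\text{ realizable}}\mathbb E\,R_\rho(\hat f)\ge\tfrac12 .$$
*For $\rho_0=\rho\in[1/2,1)$, the same holds with $1/4$ in place of $1/2$, for suitable $\mathcal X$ and $\varphi$.*

*Proof.* Since $\tau=0$, Lemma 4.1 applies to every $k$. Place one block for each $k$ in disjoint regions, and set $h^\circ=0$ elsewhere. Extend each $h_b$ by $h^\circ$ outside its own block. The resulting class satisfies (a), so its VC dimension is one.

Fix a sample size $m$ and some $k>m$. Draw $b\in\{0,1\}^k$ uniformly, and let $\mathcal D_b$ be uniform on $\{u_j^{b_j}:j\in[k]\}$. This distribution is realizable by (b). Given the sample and $\hat f$, the bit $b_j$ is uniform for each unseen $j$. By (c), $\hat f$ fails on $u_j^{b_j}$ with conditional probability at least $1/2$. The conditional expected risk is thus at least $(1-m/k)/2$. Let $k\to\infty$.

For $\rho\ge1/2$, start from the construction at level $1/4$. Add two unperturbed points $a_0,a_1$, and let every hypothesis label $a_y$ by $y$. Choose $\beta$ with $\beta+(1-\beta)/4=\rho$. Modify the perturbation of each $x_j^y$ so that it equals $a_{1-y}$ with probability $\beta$ and is drawn as before otherwise.

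Give mass $1/4$ to each $(a_y,y)$ and mass $1/2$ to $\mathcal D_b$. This distribution is realizable. A classifier that mislabels some $a_y$ has risk at least $1/4$. Any other classifier has half its risk in the original problem. In both cases, the conditional expected risk is at least $(1-m/k)/4$. ∎

***Remark #1:*** For $n\ge2$, all the centers can be placed on one hyperplane. We may then take $h^\circ$ to be a single linear classifier, which each hypothesis modifies on a few patches.

***Remark #2:*** The ball model cannot be hard for $\rho>1/2$. Labeling thin parallel slabs alternately makes $p_f$ uniformly close to $1/2$.

#### 4.2.2 Case 2: Positive Tolerance

From now on $\tau>0$, and we write
$$\Lambda=d\log(2/\tau)+\log(1/\delta).$$

**Theorem 4.3 (Lower Bounds).** *If $0\le\rho_0<\rho<1/2$, then $m_{\rm ag}\ge c\Lambda/\alpha^2$ and $m_{\rm re}\ge c\Lambda/\alpha$. Both bounds hold in the ball model, in every dimension.*

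*Proof.* Suppose first that $\tau<1/2$, and let $k=\lceil\log_2(1/\tau)\rceil\ge2$. Take $d$ disjoint blocks, and let a hypothesis choose its string separately in each. A shattered set has at most one point per block, so the VC dimension is at most $d$. The hypotheses are indexed by $b\in\{0,1\}^K$ with $K=dk$.

We reduce from ordinary learning of all labelings of $[K]$. Replace each example $(j,y)$ by $u_j^y$ and run the robust learner. At $j$, predict the label $y$ with $p_{\hat f}(u_j^y)\le\rho$, or an arbitrary label if there is none. By (c), this predictor has error at most $R_\rho(\hat f)$. By (b), $R_{\rho_0}(h_b)$ is at most the error of the labeling $b$. Both bounds follow from (F5).

If $\tau\ge1/2$, then $\Lambda=O(d+\log(1/\delta))$. Take a class of VC dimension $d$ on a finite domain, with at least three members. Replace the points by disjoint balls $\mathcal B(x_j,\varepsilon)$ on which the hypotheses are constant. The examples $u_j^y=(x_j,y)$ satisfy (b) and (c), so the same reduction applies. ∎

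**Theorem 4.4 (An Unavoidable Logarithm).** *If $\rho_0<\rho<\min\{2\rho_0,1/2\}$, then $m_{\rm re}\ge c\,d\log(1/\alpha)/\alpha$.*

*Proof Sketch.* When $\rho<2\rho_0$, two examples can force two given points to receive different labels. We place such constraints around an odd cycle. Every classifier violates one of them, and locating the edge that carries no mass is a coupon-collector problem. Appendix A.1 gives the full proof.

### 4.3 Learning from Sampled Counterfactuals

Throughout this subsection $0\le\rho_0<\rho<1$. Fix $h^*\in\mathcal H$ and let $G=\{u:p_{h^*}(u)\le\rho_0\}$. These two objects appear only in the analysis. Lemmas 4.5–4.7 hold for all $\alpha,\delta\in(0,1/2)$.

**Definition 4.1 (Spurious Counterfactual Probability).** For $u=(x,y)$, let
$$q_f(u)=\varphi_x\{z:f(z)\ne y=h^*(z)\}.$$

Thus $p_f\le\rho_0+q_f$ on $G$. A *vote* over $\mathcal H'\subseteq\mathcal H$ is a classifier $\mathbb 1\{\sum_h\pi(h)h(z)\ge1/2\}$, where $\pi$ is a finitely supported distribution on $\mathcal H'$. At every point, at least half of the weight agrees with the vote.

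**Lemma 4.5 (Coarse Vote).** *Let $r>2\rho_0$ and $\kappa=1-2\rho_0/r$. There is a procedure that takes a nonempty $\mathcal H'\subseteq\mathcal H$ and $C(d/\kappa^2+\log(1/\delta))/\alpha$ examples, and returns a vote $g$ over $\mathcal H'$. If $h^*\in\mathcal H'$ and $\mathcal D(G)=1$, then $R_r(g)\le\alpha$ with probability at least $1-\delta$.*

*Proof Sketch.* We follow Hanneke and Shaeiri (2026), replacing their worst-case perturbation by a random counterfactual of the leave-one-out vote. Appendix A.2 gives the full proof.

**Lemma 4.6 (Counterfactual Sampling).** *Fix an integer $k\ge1$ and, for each example $u$, a probability measure $\nu_u$ on $\mathcal X$. Let*
$$s=\Big\lceil\tfrac{40}{\alpha}\big(d\log(128ek/\alpha)+\log(2/\delta)\big)\Big\rceil.$$
*Draw $s$ examples $u_i$, and then $k$ independent points from each $\nu_{u_i}$. Call the set of these points $Z$.*

*Then $\mathcal H$ induces at most $e^{\alpha s}$ labelings of $Z$. Moreover, with probability at least $1-\delta$, every vote $g$ over $\{h\in\mathcal H:h=h^*\text{ on }Z\}$ satisfies*
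$$\mathcal D\{u:\nu_u(g\ne h^*)>4/k\}\le\alpha.$$

*Proof.* Put $\Pi=(2esk/d)^d$. Applying $\log t\le t$ to $t=\alpha s/(64d)$ gives
$$\log\Pi\le\alpha s/64+d\log(128ek/\alpha)\le\alpha s. \tag{1}$$
With (F1), this proves the first claim.

The $s$ sampled $k$-tuples are i.i.d. Let $A_h$ be the set of $k$-tuples that contain a point where $h\ne h^*$. By (F1), these sets have at most $\Pi$ traces on any $2s$ tuples. The first inequality in (1) and the choice of $s$ give $2\Pi\,2^{-\alpha s/16}\le\delta$. So by (F3), with probability at least $1-\delta$, every $h$ that agrees with $h^*$ on $Z$ has $\mathbb P(A_h)\le\alpha/8$. Assume this event.

Call $h$ *far at $u$* if $\nu_u(h\ne h^*)>1/k$. In that case, a tuple drawn at $u$ lies in $A_h$ with probability at least $1-1/e>1/2$. Hence each agreeing $h$ is far on a set of examples of measure at most $\alpha/4$.

Now let $g$ be a vote over agreeing hypotheses. By Markov's inequality, the far hypotheses have weight at most $1/4$ at every $u$ outside a set of measure at most $\alpha$. Fix such a $u$. Let $v(z)$ be the weight of the hypotheses that are not far at $u$ and differ from $h^*$ at $z$. Then $\int v\,d\nu_u\le1/k$, while $v(z)\ge1/4$ wherever $g(z)\ne h^*(z)$. Therefore $\nu_u(g\ne h^*)\le4/k$. ∎

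The two lemmas combine into our central construction. The coarse vote confines the counterfactuals to a set of mass $O(\rho)$, and we sample only inside that set.

**Lemma 4.7 (Repair).** *There is a procedure that uses*
$$N(\alpha,\delta)=\Big\lceil\tfrac C\alpha\Big(d\log\tfrac2{\tau\alpha}+\log\tfrac1\delta\Big)\Big\rceil$$
*examples and always returns a nonempty list $L$ with $\log|L|\le\alpha N(\alpha,\delta)$. If $\mathcal D(G)=1$, then with probability at least $1-\delta$ some $f\in L$ satisfies $\mathcal D\{q_f>\tau\rho/2\}\le\alpha$.*

*Proof.* Put $k=\lceil72/\tau\rceil$. Each of Steps 1–4 has its own fresh batch of examples, shared by all branches, and uses the parameters $(\alpha/4,\delta/4)$. When we condition $\varphi_x$ on a null set, we use $\varphi_x$ itself.

1. Apply Lemma 4.5 to $\mathcal H$ with $r=3\rho$, so that $\kappa\ge1/3$. Call the result $g_1$.
2. Sample $Z_1$ as in Lemma 4.6, where $\nu_u^1$ is $\varphi_x$ conditioned on $E_{g_1}(u)$. Branch over all labelings of $Z_1$ by $\mathcal H$. In each branch, let $\mathcal H_1$ be the subclass with that labeling.
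3. Apply Lemma 4.5 to $\mathcal H_1$ with $r=3\rho$. Call the result $g_2$.
4. Sample $Z_2$, where $\nu_u^2$ is $\varphi_x$ conditioned on $E_{g_1}(u)\cup E_{g_2}(u)$. Branch over all labelings of $Z_2$ by $\mathcal H$, and pick $g_3\in\mathcal H$ with that labeling.
5. Add $f=\operatorname{maj}(g_1,g_2,g_3)$ to $L$.

The bounds on the sample size and on $|L|$ follow from the two lemmas.

Follow the branch in which both labelings are those of $h^*$. There $h^*\in\mathcal H_1$, so the lemma used at each step applies conditionally on the earlier steps. With probability at least $1-\delta$, all four steps succeed. Then every $u$ outside a set of measure at most $\alpha$ satisfies
$$p_{g_1}(u)\le3\rho,\quad p_{g_2}(u)\le3\rho,\quad\nu_u^1(g_2\ne h^*)\le\tfrac4k,\quad\nu_u^2(g_3\ne h^*)\le\tfrac4k.$$

Fix such a $u$, and suppose that $f(z)\ne y=h^*(z)$. At least two of the three classifiers are wrong at $z$. If $g_3$ is right, then $z\in E_{g_1}(u)$ and $g_2(z)\ne h^*(z)$. Otherwise, $z\in E_{g_1}(u)\cup E_{g_2}(u)$ and $g_3(z)\ne h^*(z)$. Hence
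$$q_f(u)\le3\rho\cdot\tfrac4k+6\rho\cdot\tfrac4k\le\tfrac{\tau\rho}2.\qquad∎$$

#### 4.3.1 Case 1: Realizable Distributions

**Theorem 4.8 (Realizable Upper Bounds).** *For $0\le\rho_0<\rho<1$,*
$$m_{\rm re}\le\frac C\alpha\Big(d\log\frac2{\tau\alpha}+\log\frac1\delta\Big).$$
*If $\rho>2\rho_0$, then also*
$$m_{\rm re}\le\frac C\alpha\Big(\frac d{(1-2\rho_0/\rho)^2}+\log\frac1\delta\Big).$$

*Proof.* Let $h^*$ have $R_{\rho_0}(h^*)=0$, and run Lemma 4.7 with $(\alpha/4,\delta/2)$. On $G$, the bound $q_f\le\tau\rho/2$ implies $p_f\le\rho$. So with probability at least $1-\delta/2$, the list has a member with $R_\rho\le\alpha/4$. Selecting by (F4) gives the first bound. The second is Lemma 4.5 with $r=\rho$. ∎

#### 4.3.2 Case 2: Arbitrary Distributions

The learner no longer knows which examples lie in $G$, so it must guess them as well. The important feature of the next lemma is that the exponent $2/3$ is smaller than one.

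**Lemma 4.9 (One-Sided Cover).** *For $a\in(0,1/8]$, there is a procedure that uses at most $C\Lambda/a^2$ examples and returns a nonempty list $L$ with $\log|L|\le C\Lambda a^{-2/3}$. For every $\mathcal D$ and $h^*$, with probability at least $1-a\delta$, some $f\in L$ satisfies $\mathcal D(G\cap\{p_f>\rho\})\le a$.*

*Proof.* Put $\eta=\sqrt{a/5}$, $N=N(\eta,a\delta/6)$ and $W=\lceil8N/\eta^2\rceil$. Draw three independent pools of $W$ examples. For $t=1,2,3$, run Lemma 4.7 with fresh randomness on every length-$N$ subsequence of pool $t$, and let $L^t$ be the union of the resulting lists. Return all classifiers $\operatorname{maj}(f_1,f_2,f_3)$ with $f_t\in L^t$.

We have $N\le C\Lambda a^{-1/2}\log(1/a)$. Hence $3W\le C\Lambda/a^2$ and
$$\log|L|\le3N\log(eW/N)+3\eta N\le C\Lambda a^{-2/3}.$$

Write $F(f)=G\cap\{q_f>\tau\rho/2\}$. Let $w$ be a fixed function from examples to $[0,1]$ that vanishes off $G$ and has $\mathbb Ew\le\eta$. We claim that, with probability at least $1-a\delta/3$, some $f\in L^t$ satisfies
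$$\mathbb E\big[w\,\mathbb 1_{F(f)}\big]\le\eta^2. \tag{2}$$

This is trivial if $\mathbb Ew\le\eta^2$. Otherwise, for the analysis only, mark each example $u$ of the pool with probability $w(u)$. The expected number of marks is at least $8N$. So there are at least $N$ marks, except with probability $e^{-N}\le a\delta/6$. Given the positions of the marks, the first $N$ marked examples are i.i.d. with density $w/\mathbb Ew$ relative to $\mathcal D$. Lemma 4.7, applied to this subsequence, gives (2).

Apply the claim to the three pools in turn. Write $f_t$ for the classifier obtained from pool $t$, and $F_t=F(f_t)$.

- With $w=\eta\mathbb 1_G$, we get $\mathcal D(F_1)\le\eta$.
- With $w=(\eta\mathbb 1_G+\mathbb 1_{F_1})/2$, we get $\mathcal D(F_2)\le2\eta$ and $\mathcal D(F_1\cap F_2)\le2\eta^2$.
- With $w=\mathbb 1_{F_1\cup F_2}/3$, we get $\mathcal D((F_1\cup F_2)\cap F_3)\le3\eta^2$.

The examples that lie in at least two of the sets $F_t$ thus have measure at most $5\eta^2=a$. At any other $u\in G$, two of the classifiers have $q_{f_t}(u)\le\tau\rho/2$. Wherever the majority $f$ is wrong, one of these two is wrong. So $q_f(u)\le\tau\rho$, and hence $p_f(u)\le\rho$. ∎

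Validating a single list with $a\approx\alpha$ would lose a power of $1/\alpha$, so we use all scales together. If some list contains a classifier much better than $h^*$, that advantage pays for the estimation error. If none does, the one-sided covers are in fact two-sided, and chaining applies.

**Theorem 4.10 (Agnostic Upper Bound).** *For $0\le\rho_0<\rho<1$, we have $m_{\rm ag}\le C\Lambda/\alpha^2$.*

*Proof.* Put $a_j=8^{-j}$ and $\lambda_j=\alpha6^j/500$. Let $J$ be the least index with $a_J\le\alpha/8$. Since $8^J<64/\alpha$,
$$\sum_{j\le J}\lambda_j\le\tfrac12,\qquad18\sum_{j\le J}\lambda_ja_j\le\tfrac\alpha8. \tag{3}$$

*The learner.* For each $j\in[J]$, build a list $L_j$ by Lemma 4.9 with $a=a_j$. This takes $O(\Lambda/\alpha^2)$ examples in total. Write $\ell_f=\mathbb 1\{p_f>\rho\}$, and set formally $L_0=\{f_0\}$ with $\ell_{f_0}=0$.

A *chain* is a sequence $(f_1,\dots,f_j)$ with $1\le j\le J$ and $f_i\in L_i$. Its penalized loss is
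$$U=\ell_{f_j}+\sum_{i\le j}\lambda_i\,|\ell_{f_i}-\ell_{f_{i-1}}|\ \in[0,3/2].$$
Draw $m=\lceil C'\Lambda/\alpha^2\rceil$ fresh examples, where $C'$ is a large constant, and let $\widehat{\mathbb E}$ denote their empirical mean. Output the last member $\hat f$ of a chain that minimizes $\widehat{\mathbb E}U$.

*The penalized loss bounds the risk.* Condition on the lists. For $|t|\le1/2$ we have $e^{-t-t^2}\le1-t$. So any random variable $X\in\{-1,0,1\}$ and any $\lambda\in(0,1/2]$ satisfy $\mathbb Ee^{-\lambda X-\lambda^2|X|}\le e^{-\lambda\mathbb EX}$. By independence and Markov's inequality, for every $t>0$,
$$\mathbb EX\le\widehat{\mathbb E}X+\lambda\widehat{\mathbb E}|X|+\frac t{\lambda m}$$
with probability at least $1-e^{-t}$.

Apply this to every $X=\ell_f-\ell_{f'}$ with $f\in L_i$ and $f'\in L_{i-1}$, taking $\lambda=\lambda_i$ and
$$t=t_i=\log\big(2^{i+2}|L_i||L_{i-1}|/\delta\big)\le C\Lambda4^i.$$
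All these inequalities hold together with probability at least $1-\delta/4$. Since $\sum_i(4/6)^i$ converges, $\sum_it_i/(\lambda_im)\le\alpha/4$ when $C'$ is large. Summing along any chain gives
$$R_\rho(f_j)\le\widehat{\mathbb E}U+\alpha/4. \tag{4}$$

*A good chain exists.* Take $h^*$ with $R^*:=R_{\rho_0}(h^*)\le\inf_hR_{\rho_0}(h)+\alpha/4$, and let $A^*$ be the complement of $G$. With probability at least $1-\delta/7$, each $L_i$ has a member $f_i^*$ whose failure set $A_i=\{p_{f_i^*}>\rho\}$ satisfies $\mathcal D(A_i\setminus A^*)\le a_i$.

Let $j$ minimize $\mathcal D(A_j)$, and put $\zeta=R^*-\mathcal D(A_j)$. Then $\zeta\ge-a_J$. For every $i$,
$$\mathcal D(A_i\triangle A^*)=2\mathcal D(A_i\setminus A^*)+R^*-\mathcal D(A_i)\le2a_i+\zeta.$$
It follows that $\mathbb E|\ell_{f_i^*}-\ell_{f_{i-1}^*}|\le18a_i+2\max\{\zeta,0\}$ for $i\ge2$. The same bound holds for $i=1$, because $18a_1\ge1$. By (3), the penalized loss $U^*$ of the chain $(f_1^*,\dots,f_j^*)$ satisfies
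$$\mathbb EU^*\le R^*-\zeta+\max\{\zeta,0\}+\alpha/8\le R^*+\alpha/4.$$

This chain does not depend on the last $m$ examples. Hoeffding's inequality therefore gives $\widehat{\mathbb E}U^*\le\mathbb EU^*+\alpha/4$ with probability at least $1-\delta/4$. The selected chain has $\widehat{\mathbb E}U\le\widehat{\mathbb E}U^*$, so (4) yields
$$R_\rho(\hat f)\le R^*+3\alpha/4\le\inf_hR_{\rho_0}(h)+\alpha.$$
The three failure probabilities sum to less than $\delta$. ∎

### 4.4 The Cost of Properness

The bound of Theorem 4.10 stays fixed as $\rho\to0$ with $\tau$ constant. No proper learner has this guarantee.

**Theorem 4.11 (Proper Learners).** *For $0\le\rho_0<\rho<1/2$,*
$$m_{\rm prop}=\Theta\Big(\frac{d\log(2/(\tau\rho))+\log(1/\delta)}{\alpha^2}\Big).$$

*Proof Sketch.* The upper bound applies (F2) to a ramp loss. The lower bound packs about $1/(\tau\rho)$ private patches into each ball. Appendix A.3 gives the full proof.

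## 5 Quantitative Assessment

Write $\omega=\rho-\rho_0=\tau\rho$. For $\rho_0>0$, the best earlier guarantee we know of is that of Raman et al. (2023):
$$O\Big(\frac{d\,\omega^{-2}\log(1/(\omega\alpha))+\log(1/\delta)}{\alpha^2}\Big). \tag{5}$$
The table lists the optimal rates for $0<\rho_0\le\rho<1/2$, up to constant factors. In the last row, the constant depends on the fixed $\xi>0$.

| Setting | Optimal sample complexity | Theorems |
|---|---|---|
| $\rho_0=\rho$, realizable or agnostic | $\infty$ | 4.2 |
| $\rho_0<\rho$, agnostic | $\big(d\log\frac2\tau+\log\frac1\delta\big)/\alpha^2$ | 4.3, 4.10 |
| $\rho_0<\rho$, agnostic and proper | $\big(d\log\frac2{\tau\rho}+\log\frac1\delta\big)/\alpha^2$ | 4.11 |
| $\rho_0<\rho<2\rho_0$, realizable | $\big(d\log\frac2{\tau\alpha}+\log\frac1\delta\big)/\alpha$ | 4.3, 4.4, 4.8 |
| $\rho\ge(2+\xi)\rho_0$, realizable | $\big(d+\log\frac1\delta\big)/\alpha$ | 4.3, 4.8 |

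We draw three conclusions. First, the polynomial dependence on the tolerance in (5) becomes logarithmic, and it cannot be removed. Second, a stringent level costs nothing by itself. For $\rho_0=0.99\rho$, bound (5) grows faster than $\rho^{-2}$ as $\rho\to0$, whereas ours equals the classical VC rate. Third, relaxing the loss can make learning harder. The ball-model class of Theorem 4.2 is learnable at the classical rate when every perturbation must be classified correctly (Hanneke and Shaeiri, 2026). It is not learnable at all when a $\rho$ fraction may be missed.

## 6 Limitations and Future Work

First, our rates are worst-case over classes and perturbation distributions, and particular pairs can be easier. Characterizing the pairs $(\mathcal H,\varphi)$ that are learnable at $\tau=0$ remains open.

Second, the matching lower bounds assume $\rho<1/2$. In the realizable case, a gap of at most $\log(1/\alpha)$ remains when $\rho/\rho_0$ equals $2$ or approaches it from above. Theorem 4.4 uses perturbations supported on three points, and we do not know whether its logarithm is needed in the ball model.

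Finally, our learners enumerate labelings and subsequences, and they use exact knowledge of $\varphi$. We make no claim of computational efficiency.

## 7 Conclusion

Finite VC dimension does not imply probabilistically robust learnability, even for improper learners. A relative tolerance $\tau$ restores learnability, and for $\rho<1/2$ its agnostic cost is a factor $\Theta(\log(2/\tau))$ on the dimension. Opposing caps create choices that the learner must resolve, and sampled counterfactuals resolve them at the optimal rate.

## A Technical Appendices

### A.1 Full Proof of Theorem 4.4

Coupon-collector arguments are standard against proper learners (see Bousquet et al., 2020). The odd cycle extends the argument to all learners.

For $\alpha>10^{-3}$, the claim follows from Theorem 4.3. Otherwise, let $Q$ be the largest even integer that is at most $1/(20\alpha)$.

*The class.* Take $d$ disjoint cycles, each with vertices $0,\dots,Q$. For each edge $e$ and label $y$, add a point $x_{e,y}$. Its perturbation distribution puts mass $\rho_0$ on each endpoint of $e$ and the remaining mass on $x_{e,y}$. The vertices themselves are unperturbed.

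For $t\in\{0,\dots,Q\}^d$, let $h_t$ label each $x_{e,y}$ by $y$, and label vertex $v$ of cycle $i$ by
$$v+\mathbb 1\{v>t_i\}\pmod 2.$$
On each cycle this is a class of thresholds up to fixed label flips, so the total VC dimension is at most $d$. The only monochromatic edge of cycle $i$ is $e_i=\{t_i,t_i+1\}$, with vertices taken modulo $Q+1$.

Let $\mathcal D_t$ pick a cycle $i$, an edge $e\ne e_i$ of that cycle and a label $y$, all uniformly, and return $(x_{e,y},y)$. Then $p_{h_t}=\rho_0$ on the support, so $\mathcal D_t$ is realizable.

*Every classifier has a defect.* The cycles are odd, so $\hat f$ has a monochromatic edge in each. Let $\hat e_i$ be the first one in cycle $i$. If its color is $1-y$, then $p_{\hat f}(x_{\hat e_i,y},y)\ge2\rho_0>\rho$. Hence $R_\rho(\hat f)\ge V/(2Q)$, where $V$ is the fraction of cycles with $\hat e_i\ne e_i$.

*The defect is often misplaced.* Draw $t$ uniformly. Put $s=Q\log_4(Q/2)$, and suppose that the sample size is at most $ds/10$. By Markov's inequality, a given cycle $i$ receives at most $s$ examples with probability at least $9/10$.

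Condition on $t$ and on such a count. The number of unseen edges other than $e_i$ has mean at least $Q(1-1/Q)^s\ge Q4^{-s/Q}=2$. The indicators of being unseen are pairwise negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, such an edge exists with probability at least $1/2$.

Given the sample and $\hat f$, the edge $e_i$ is uniform among the unseen edges of its cycle. Therefore $\mathbb EV\ge\frac9{10}\cdot\frac12\cdot\frac12>\frac15$. So for some $t$, we have $V>1/10$ with probability greater than $1/10$, and on this event $R_\rho(\hat f)>1/(20Q)\ge\alpha$. It follows that $m_{\rm re}>ds/10\ge c\,d\log(1/\alpha)/\alpha$. ∎

### A.2 Full Proof of Lemma 4.5

For each finite multiset $T$ of examples, fix $h_T\in\mathcal H'$ with $p_{h_T}\le\rho_0$ on all of $T$. If there is no such hypothesis, fix any member of $\mathcal H'$. For a sequence $S$, let $g_S$ be the uniform vote of the hypotheses $h_{S_I}$ over all index subsets $I$. This vote does not depend on the order of $S$.

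*Leave-one-out bound.* Let $S=(u_1,\dots,u_t)$ lie in $G$, and let $S^{-i}$ omit $u_i$. Put $B=\{i:p_{g_{S^{-i}}}(u_i)>r\}$. For $i\in B$, let $\nu_i$ be $\varphi_{x_i}$ conditioned on $E_{g_{S^{-i}}}(u_i)$.

Draw $I\subseteq[t]$ uniformly. Set $\sigma_i=1$ if $i\notin I$, and $\sigma_i=-1$ otherwise. Fix $i\in B$.

- Conditionally on $i\notin I$, the hypothesis $h_{S_I}$ is a uniform voter of $g_{S^{-i}}$. So the conditional mean of $\nu_i(h_{S_I}\ne y_i)$ is at least $1/2$.
- If $i\in I$, then $\nu_i(h_{S_I}\ne y_i)\le\rho_0/r$.

Thus $\mathbb E[\sigma_i\nu_i(h_{S_I}\ne y_i)]\ge\kappa/4$. The measures $\nu_i$ do not depend on $I$. Drawing $z_i\sim\nu_i$ independently and using (F2), we obtain
$$\frac{\kappa|B|}4\le\mathbb E\sup_{h\in\mathcal H'}\sum_{i\in B}\sigma_i\mathbb 1\{h(z_i)\ne y_i\}\le C\sqrt{d|B|}.$$
Hence $|B|\le M$ for some $M=O(d/\kappa^2)$.

*High probability.* We use the prefix argument of Aden-Ali et al. (2023). Draw $u_1,\dots,u_{2s}$. For $s<t\le2s$, let $g^t=g_{(u_1,\dots,u_{t-1})}$, and put $r_t=R_r(g^t)$ and $Y_t=\mathbb 1\{p_{g^t}(u_t)>r\}$.

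Condition on the multiset $\{u_1,\dots,u_t\}$ and on $u_{t+1},\dots,u_{2s}$. This determines every $Y_{t'}$ with $t'>t$, and it leaves $u_t$ uniform in the multiset. So $Y_t=1$ with conditional probability at most $M/s$. Iterating over $t$ gives
$$\mathbb Ee^{\sum_tY_t}\le\big(1+(e-1)M/s\big)^s\le e^{2M}.$$

Conditioning on $u_1,\dots,u_{t-1}$ instead, the mean of $e^{-Y_t}$ is $1-(1-1/e)r_t\le e^{-r_t/2}$. Hence $\mathbb Ee^{\sum_t(r_t/2-Y_t)}\le1$. The Cauchy–Schwarz inequality now gives $\mathbb Ee^{\sum_tr_t/4}\le e^M$. So $\sum_tr_t\le4(M+\log(3/\delta))$ with probability at least $1-\delta/3$.

Take $s=\lceil32(M+\log(3/\delta))/\alpha\rceil$. On this event, at least half of the votes $g^t$ have risk at most $\alpha/4$. Draw $\lceil\log_2(3/\delta)\rceil$ of the votes independently and uniformly. One of them has risk at most $\alpha/4$, except with probability $\delta/3$. Selecting among them by (F4), with failure probability $\delta/3$, completes the proof. ∎

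### A.3 Full Proof of Theorem 4.11

Let $\omega=\rho-\rho_0=\tau\rho$.

*Upper bound.* As in Raman et al. (2023), we place a Lipschitz loss between the two levels. Let $\psi_h(u)$ be $(p_h(u)-\rho_0)/\omega$, clipped to $[0,1]$. Then
$$R_\rho(h)\le\mathbb E\psi_h\le R_{\rho_0}(h).$$
For a sample of size $m$, put $\nu=\frac1m\sum_i\varphi_{x_i}$. For all $h,h'\in\mathcal H$,
$$\widehat{\mathbb E}(\psi_h-\psi_{h'})^2\le\widehat{\mathbb E}|\psi_h-\psi_{h'}|\le\nu(h\ne h')/\omega.$$
By (F2), the functions $\psi_h$ have an empirical $L^2$ cover at scale $t$ of size at most $(C/(\omega t^2))^d$. Symmetrization, Dudley's bound and McDiarmid's inequality give
$$\sup_h|\mathbb E\psi_h-\widehat{\mathbb E}\psi_h|\le C\sqrt{\frac{d\log(2/\omega)+\log(1/\delta)}m}$$
with probability at least $1-\delta$. Choose $m$ so that the right side is at most $\alpha/3$, and output a hypothesis that minimizes $\widehat{\mathbb E}\psi_h$ to within $\alpha/3$.

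*Lower bound.* We quantify the construction of Raman et al. (2023). Let $k\ge1$ be the largest integer with $2^k\omega<1$, so that $k\ge c\log(2/\omega)$.

Take $2k$ disjoint $\varepsilon$-balls indexed by $(j,y)\in[k]\times\{0,1\}$. Let $u_j^y$ be the center of ball $(j,y)$, with label $1$. Let $h^\circ$ equal $0$ on a $\rho_0$ fraction of each ball and $1$ elsewhere.

For $b\in\{0,1\}^k$, obtain $h_b$ from $h^\circ$ by changing $1$ to $0$ on a private patch of relative volume $2^{-k}>\omega$ in each ball $(j,1-b_j)$. Each ball holds $2^{k-1}$ patches, of total relative volume $1/2<1-\rho_0$, so the patches can be chosen disjoint. Then $p_{h_b}(u_j^{b_j})=\rho_0$ and $p_{h_b}(u_j^{1-b_j})>\rho$.

The product of $d$ such blocks has VC dimension at most $d$. For any distribution on these examples, both $R_\rho(h_b)$ and $R_{\rho_0}(h_b)$ equal the ordinary error of the labeling $b\in\{0,1\}^{dk}$ on the pairs $(j,y)$. A proper learner therefore learns all labelings of $dk$ points agnostically, and (F5) gives the bound. ∎
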